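# The Optimal Accuracy of Low-Cost Private Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning algorithms such as Zip-DL add noise that sums to zero over the network. Each node sees a noisy model, while the average of all models, which no node sees, is meant to stay accurate. The usual lower bounds of differential privacy do not apply to this average. We determine its best possible accuracy over all protocols, up to constant factors.

Consider $n$ nodes with strongly convex losses in dimension $d$, whose gradients have $s$ bounded derivatives. A trusted curator that releases a private model has error of order $r=\sqrt{d\ln(1/\delta)}/(n\varepsilon)$. We show that:

1. With about $d^k$ bits per node, the optimal error is $r^s+r^k/\sqrt n$. For $s\ge2$, noise cancellation therefore beats the curator at nearly linear cost.
2. Improving on $r^s$ takes communication exponential in $d$. For losses that are only smooth, cancellation gains nothing.
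3. The lower bounds survive a trusted server, and the $r^s$ barrier holds for a single coordinate of the optimum. A low-cost network can thus be $\sqrt{d\ln(1/\delta)}$ times less accurate than a curator at releasing one prediction.

## 1 Introduction

In decentralized learning (DL), nodes train a common model by exchanging messages with their neighbors. These messages depend on private data. Pairwise network differential privacy (PNDP) [2] limits the leak by requiring that each node's observations be differentially private with respect to the data of every other node.

Most private DL algorithms aim to match a trusted curator [3, 4, 6]. Zip-DL, by Biswas et al. [1], suggests that more is possible. Its noise cancels exactly in the average of the local models, and its convergence theorem concerns this average. No node observes the average, so it need not be private. It could be handed to an authorized owner, or kept hidden and used to answer private queries.

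How accurate can such a model be at a fixed privacy budget and low communication cost? The analysis in [1] leaves this open. Its error bound tends to zero with the number of iterations, but its privacy bound grows exponentially and assumes that perturbed gradients are Gaussian. Lower bounds for curators concern released models. With unlimited communication, secure computation gives any desired accuracy.

We answer this question. Let $\mathcal E(B)$ be the smallest worst-case root-mean-square distance between the global model and the optimum, over all $(\varepsilon,\delta)$-PNDP protocols with $B$ bits of communication per node. Set
$$r=\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}.$$

**Theorem 1.1.** *Under Assumptions 2.1 and 2.3,*
$$
\mathcal E(B)\asymp
\begin{cases}
r^s+r^k/\sqrt n, & Cd^k\ln^3 n\le B\le c\,d^{k+1},\quad 1\le k<s,\\[3pt]
\big(r/B^{1/d}\big)^s, & Cd^s\ln^3n\le B\le n^d .
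\end{cases}
$$

Table 1 places this result among earlier approaches.

**Table 1: Accuracy at a fixed privacy budget.**

| Approach | Evaluated model | Error | Matching lower bound |
|---|---|---|---|
| Trusted curator [7, 8] | Released | $\Theta(r)$ | For released models |
| GOPA, DECOR [3, 4] | Released | At best of order $r$ | The curator's |
| Zip-DL [1] | Hidden average | Not established | None |
| This paper | Hidden average | $\Theta(r^s+r^k/\sqrt n)$ | For all protocols |

Our contributions are the following.

- We give an algorithm, Zex-DL, that attains the upper bounds. With a Lipschitz Hessian and $O(d\ln^2n)$ bits per node, its error is $O(r^2+r/\sqrt n)$.
- We prove matching lower bounds. They allow any number of rounds, unlimited computation, free correlated randomness and a trusted server.
- We separate low-cost networks from curators for a *released* output. The optimal error for one coordinate of the optimum is $\Theta(1/(n\varepsilon)+r^s)$, against $\Theta(1/(n\varepsilon))$ for a curator.

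Section 2 defines the model and Section 3 presents Zex-DL. Sections 4 and 5 give its convergence and privacy guarantees. Section 6 gives the lower bounds, Section 7 discusses related work, and Section 8 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Decentralized learning

Node $a\in\{1,\dots,n\}$ holds a loss $f_a:\mathbb R^d\to\mathbb R$. The goal is to approximate the minimizer $x^*$ of $f=\frac1n\sum_a f_a$. The norm of a multilinear map is its supremum over unit vectors.

**Assumption 2.1 (Losses).** Fix an integer $s\ge1$ and constants $0<\mu\le\frac12$ and $L\ge2$. Each $f_a$ is $C^{s+1}$, with
$$\|\nabla f_a(0)\|\le1,\qquad \mu I\preceq\nabla^2f_a\preceq LI,\qquad \|\nabla^jf_a\|\le L\quad(3\le j\le s+1).$$

The case $s=1$ is the smooth, strongly convex setting studied in [1]. The case $s=2$ adds a Lipschitz Hessian. The gradient step
$$\Phi_a(x)=x-\nabla f_a(x)/L$$
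is a contraction with factor $q=1-\mu/L$. The average $\Phi=\frac1n\sum_a\Phi_a$ fixes $x^*$, and $\|x^*\|\le1/\mu$.

Positive constants $c,C$ may change from line to line. They depend only on $s,\mu,L$ and the degree bound in Assumption 3.1.

### 2.2 Protocols and their cost

Nodes exchange messages over private channels for finitely many rounds. They may be assisted by a server that has no input. The random tapes $R$ of all parties may be arbitrarily correlated, but are independent of the losses. We write $R_a$ for the tape of node $a$.

The *transcript* $\Pi_a$ consists of the messages that $a$ sends or receives, and its final output. A protocol has *cost* $B$ if each $\Pi_a$ takes at most $2^B$ values.

The *global model* $\hat x$ is any fixed function of $R$ and $\Pi=(\Pi_a)_a$. The average of the local outputs is one example. We define
$$\mathcal E(B)=\inf\ \sup_{f_1,\dots,f_n}\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2},$$
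where the infimum ranges over PNDP protocols of cost $B$ on the complete graph.

### 2.3 Threat model

The attacker is one honest-but-curious node $v$. Its *view* is $O_v=(f_v,R_v,\Pi_v)$.

**Definition 2.2 (PNDP).** A protocol is $(\varepsilon,\delta)$-PNDP if
$$\Pr[O_v\in F]\le e^\varepsilon\Pr[O_v'\in F]+\delta$$
for every node $v$, every event $F$, and any two inputs that differ only in the loss of one node $a\ne v$. The server's view is unconstrained.

The Rényi version used in [1, 2] implies this one by the standard conversion.

**Assumption 2.3 (Parameters).** For a small constant $c_0$ and a large constant $n_0$,
$$0<\varepsilon\le1,\qquad e^{-c_0d}\le\delta\le n^{-12},\qquad r\le1,\qquad n\ge n_0 .$$

Write $\Lambda=\ln(1/\delta)$. The assumption gives $d\le n^2$ and $r\ge1/n$. We call a quantity *negligible* if it is at most $n^Ce^{-cd}$. Since $c_0$ and $n_0$ are fixed last, negligible quantities are smaller than any required fixed power of $\delta$.

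For every $s$, a curator that releases an $(\varepsilon,\delta)$-private model has optimal error $\Theta(r)$. The upper bound is output perturbation [7] with Gaussian noise. The lower bound already holds for quadratic losses [8].

## 3 Zex-DL: Zero-Sum Noise with Extrapolation

### 3.1 Zex-DL in a nutshell

The network runs gradient descent on a hidden iterate. Each node receives its own noisy copy of that iterate, at distance about $r$, and takes a gradient step from this copy.

Averaging reduces the first-order effect of the noise to $r/\sqrt n$. A bias of order $r^2$ remains because gradients are nonlinear. A node reduces this bias to $r^s$ by adding *more* noise to its copy and extrapolating back to zero noise.

With a larger budget, a node contributes a Taylor polynomial instead of a vector. This lowers the random error to $r^k/\sqrt n$.

### 3.2 Detailed description

**Assumption 3.1 (Topology).** The nodes are split into two sides, each spanned by a rooted tree. Every node $a$ has a neighbor $h(a)$ on the other side, called its helper. Tree degrees and the number of nodes served by one helper are bounded by a constant. The two roots form a triangle with a third node.

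The complete graph contains such a structure with trees of depth $O(\ln n)$.

Fix $1\le k\le s$. Let $J=\lceil s/2\rceil$ and $\lambda_j=(-1)^{j-1}\binom Jj$. Then
$$\sum_{j=1}^J\lambda_j=1,\qquad \sum_{j=1}^J\lambda_j\,j^i=0\quad(1\le i<J).\tag{1}$$
Let $\mathcal N_\rho$ be the law $N(0,\rho^2I/d)$ conditioned on norm at most $2\rho$. This conditioning removes probability at most $e^{-cd}$.

> **Algorithm 1: Zex-DL.** Start from $x^0=0$. For $t=0,\dots,T-1$:
>
> 1. For each node $a$, its helper draws $z_a\sim\mathcal N_{\rho_t}$. Node $a$ obtains $y_a^t=x^t+z_a$.
> 2. Node $a$ draws $z'_a\sim\mathcal N_{\rho_t}$. Let $P_{a,j}$ be the Taylor polynomial of $\Phi_a$ of degree $k-1$ at $y_a^t+\sqrt{j-1}\,z'_a$. The node forms $P_a=\sum_j\lambda_jP_{a,j}$.
> 3. The network computes shares of $x^{t+1}=\frac1n\sum_aP_a(x^t)$.
>
> Finally, run step 1 for $t=T$. Node $a$ outputs the local model $y_a^T-\sum_{a':\,h(a')=a}z_{a'}$.

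The final noises sum to zero, so the average of the local models is exactly $x^T$. For $k=1$ and $s\le2$, step 2 is an ordinary gradient step at $y_a^t$.

**Shares.** Each side holds one additive share of $x^t$, known to all its nodes. In step 1, the helper sends its share plus $z_a$.

In step 3, node $a$ draws a uniform mask $U_a$. It adds $U_a$ to the coefficient vector of $P_a/n$ and sends $-U_a$ to its helper. Each side sums what its nodes hold along its tree.

For $k=1$, the two totals are the new shares. For $k\ge2$, the triangle securely evaluates the summed polynomial at $x^t$ and gives fresh uniform shares to the roots. The roots then send the shares down their trees.

For this evaluation we use the theorem of Ben-Or, Goldwasser and Wigderson [14]. Three parties can evaluate any randomized Boolean circuit with perfect privacy against one honest-but-curious party, using $O(1)$ bits per gate.

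**Rounding.** The noises $z_a$, the coefficients of $P_a/n$ and the iterates are rounded to a grid of pitch $n^{-C}$. Shares are integers modulo a power of two of size $n^{O(1)}$, large enough to decode every true value.

### 3.3 Core properties

Let $\Psi_a(x;z,z')$ be the value at $x$ of the polynomial that node $a$ builds from the copy $x+z$ and the noise $z'$. The next two lemmas are proved in Appendix B.

**Lemma 3.2 (One update).** *Let $\rho\le1$ and $\|z\|,\|z'\|\le2\rho$.*

1. *$\|\Psi_a(x;z,z')-\Phi_a(x)\|\le C\rho^k$.*
2. *$\Psi_a$ is $(q+C\rho)$-Lipschitz in $x$ and $C$-Lipschitz in $z$.*
3. *For independent $z,z'\sim\mathcal N_\rho$, we have $\|\mathbb E\Psi_a(x;z,z')-\Phi_a(x)\|\le C\rho^s+Ce^{-cd}$.*

Part 1 and induction show that the iterates are bounded by a constant. Since $d\le n^2$, a fine enough grid gives
$$x^{t+1}=\frac1n\sum_a\Psi_a(x^t;z_a,z'_a)+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|\le n^{-2s}.\tag{2}$$

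**Lemma 3.3 (Views and cost).** *The view of node $v$ can be simulated exactly from $f_v$, the copies $y_v^0,\dots,y_v^T$, and the noises that $v$ draws in Algorithm 1. One iteration costs $O(d^k\ln^2n)$ bits per node, and $O(d\ln n)$ bits when $k=1$.*

## 4 Convergence of Zex-DL

### 4.1 Choice of parameters

Choose a constant $\bar\rho\le1$ for which the Lipschitz constant $q+C\bar\rho$ of Lemma 3.2 is at most $q_1=(1+q)/2$. Choose $\xi>1$ with $q\xi^s<1$. Set
$$T=\left\lceil\frac{s\ln(1/r)}{\ln(1/q)}\right\rceil,\qquad \rho_t=\min\{\bar\rho,\ C_1r\,\xi^{T-t}\},$$
where $C_1$ is a large constant. Early errors are contracted away, so early iterations can use more noise. This schedule avoids a logarithmic loss from composition.

If $r$ exceeds a small constant $r_0$, all nodes output $0$ instead. The error is then at most $1/\mu\le Cr^s$.

### 4.2 Convergence rates

**Theorem 4.1.** *Zex-DL has cost $O(d^k\ln^3n)$, or $O(d\ln^2n)$ when $k=1$. The average of its local models satisfies*
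$$\big(\mathbb E\|x^T-x^*\|^2\big)^{1/2}\le C\left(r^s+\frac{r^k}{\sqrt n}\right).$$
*Every local model is within $Cr$ of $x^*$.*

Each node thus receives a model as good as the curator's, while the average is much better when $s\ge2$.

Compare these errors with a sampling error of order $n^{-1/2}$. The curator stays below that level only for $d\Lambda\lesssim n\varepsilon^2$. Zex-DL with $k=1$ does so up to $d\Lambda\lesssim n^{2-1/s}\varepsilon^2$.

**Theorem 4.2 (Large budgets).** *For $Cd^s\ln^3n\le B\le n^d$, there is an $(\varepsilon,\delta)$-PNDP protocol of cost $B$ with error at most $C(r/B^{1/d})^s$.*

*Sketch of proof.* Zex-DL privately locates $x^*$ within a ball of radius $Cr$. The nodes then share Taylor polynomials at every point of a net of that ball, and the triangle finishes the optimization. Both theorems are proved in Appendix C.

## 5 Pairwise Network Differential Privacy

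**Theorem 5.1.** *Zex-DL is $(\varepsilon,\delta)$-PNDP. This remains true if the triangle also announces one of the following to all nodes, with each root drawing one of the two rounded noises:*

- *(a) $x^T$ plus two independent noises of law $\mathcal N_{\rho_T}$;*
- *(b) the first coordinate of $x^T$ plus two independent Laplace noises of scale $C/(n\varepsilon)$, each conditioned on magnitude at most $1$.*

*Sketch of proof.* Fix all noises except those in the attacker's copies. Given the attacker's past observations, the hidden update is a contraction up to a perturbation of size $C/n$. Changing one loss therefore moves each iterate by at most $C/n$, and the attacker's copies form an adaptive sequence of Gaussian mechanisms. No assumption on the distribution of perturbed gradients is needed. Appendix A gives the full proof.

## 6 Lower bounds

### 6.1 Hiding the optimum

Some nodes, called *key nodes*, fix the approximate location of the optimum. The losses of the other nodes determine a small correction. Privacy prevents those nodes from knowing which part of their loss matters, and the budget prevents them from describing all of it.

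Let $d/4\le D\le d$, let $\kappa\le1$ be a small constant, and set
$$m=\lfloor\kappa\sqrt{D/\Lambda}\rfloor,\qquad \ell=\lfloor\Lambda/(4\varepsilon)\rfloor .$$
Taking $c_0$ small ensures $\Lambda\le\kappa^2D$. Then $m\ge1$ and $\kappa r/32\le m\ell/n\le\kappa r/4$.

Draw independent $\theta,G_1,\dots,G_m\sim N(0,I_D)$ and put $X_i=\theta+G_i$. Let $g_i$ be the projection of $X_i/(2\sqrt D)$ onto the unit ball, placed in the first $D$ coordinates. For each $i$, give $\ell$ key nodes the loss $\frac12\|x\|^2-\langle g_i,x\rangle$. There remain $n'\ge n/2$ other nodes. Define
$$u=\frac\ell n\sum_i\frac{X_i}{2\sqrt D}\sim N(0,\sigma^2I_D/D),\qquad \sigma=\frac{m\ell}{2n}\sqrt{1+1/m}.$$
Thus $\sigma\asymp r$ and $\sigma\le1/5$. Except with negligible probability, no projection is active, and the key nodes contribute the linear term $-\langle u,x\rangle$ to $f$.

**Lemma 6.1.** *For every constant $\gamma>0$, the following holds if $\kappa$ is small enough. Draw the non-key losses independently of $(\theta,X)$ and run a PNDP protocol. Let $V$ be a randomized function of the view of one non-key node, and let $u'$ be an independent copy of $u$. For every measurable set $\mathcal S$,*
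$$\Pr[(u,V)\in\mathcal S]\le e^{\gamma d}\Pr[(u',V)\in\mathcal S]+C/n^2 .$$

### 6.2 Lower bounds for all protocols

**Theorem 6.2.** *For every $B\ge1$ and every PNDP protocol of cost $B$, there are losses satisfying Assumption 2.1 such that, with probability at least $1/3$,*
$$|\hat x_1-x_1^*|\ge c\,(r/B^{1/d})^s .$$
*The same holds with unrestricted, even real-valued, messages if each node accesses its loss only by evaluating it and its derivatives at $B$ points.*

*Sketch of proof.* Give each non-key node a loss with many more than $B$ random bumps. Replace one bump at every such node by a common bump centered at $u$, with a random sign. This shifts the optimum. A transcript carries almost no information about a typical bump, and Lemma 6.1 shows that the bump at $u$ is typical. The protocol therefore cannot find the sign.

**Theorem 6.3.** *If $1\le k\le s$ and $B\le cd^{k+1}$, then $\mathcal E(B)\ge c\,r^k/\sqrt n$.*

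*Sketch of proof.* Give each non-key node an independent random form of degree $k+1$. A transcript of $cd^{k+1}$ bits predicts its value only on an exponentially small set of points, which $u$ is unlikely to hit. The unpredicted parts are independent across nodes, so their variances add.

Appendix D contains the proofs. Theorems 4.1, 4.2, 5.1, 6.2 and 6.3 together prove Theorem 1.1.

### 6.3 Consequences

**Zip-DL.** The second part of Theorem 6.2 applies to Zip-DL with exact local gradients, for any step size, topology and noise level. If $T$ iterations are PNDP for all losses with $s=1$, then the worst-case expected excess loss of the averaged model is at least
$$c\,r^2\,T^{-2/d}.$$
The $O(1/T)$ convergence proved in [1] therefore cannot persist at a fixed privacy budget. The same is true of every other gradient method.

The next result concerns an output that nodes do see: the prediction of a linear model on one fixed unit feature vector.

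**Corollary 6.4 (One private prediction).** *Let $Cd^s\ln^3n\le B\le e^d$. The optimal root-mean-square error with which a PNDP protocol of cost $B$ can deliver $x_1^*$ to the nodes is*
$$\Theta\!\left(\frac1{n\varepsilon}+r^s\right),$$
*with or without a trusted server. For a curator holding all the losses, it is $\Theta(1/(n\varepsilon))$.*

For $s=1$, the ratio is $\sqrt{d\ln(1/\delta)}$. Trusting a server is thus weaker than giving it the data, because its requests to the nodes must also be private.

**Corollary 6.5 (Convex losses).** *Fix any $s$. Consider convex losses on the unit ball whose derivatives of orders $1,\dots,s+1$ have norm at most $2$. Every PNDP protocol of cost $B\le e^d$ with a global model in that ball has worst-case expected excess loss at least $cr$.*

This is also the curator's rate for Lipschitz convex losses [8, 22]. Without strong convexity, no fixed order of smoothness helps.

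## 7 Related work

**Correlated noise.** Locally balanced perturbations appear in Gade and Vaidya [19], and Zip-DL [1] studies them under PNDP. GOPA [3], DECOR [4] and Pathegama et al. [6] use correlated noise to approach the curator's accuracy. Bellet et al. [5] give tighter privacy accounting for a family of algorithms that includes Zip-DL. To our knowledge, none of these works determines the optimal accuracy of an unobserved global model.

**Privacy lower bounds.** Nozari et al. [20] rule out exact private consensus against an observer of all messages. Federated minimax bounds such as [21] constrain what clients disclose to the server. Here the server and the global model are unconstrained. Private prediction with a curator was studied by Dwork and Feldman [18].

Lemma 6.1 is a tool assembled from known techniques: fingerprinting [9, 24], the replication argument of Steinke and Ullman [8], the max-information chain rule of Rogers et al. [10], and Gaussian isoperimetry [23].

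**Estimation of smooth functionals.** Adding noise and extrapolating is the idea of SIMEX [12]. For $k=1$, averaging step 2 over untruncated $z'_a$ gives the estimator of Koltchinskii and Zhilova [11], whose bias is of order $\rho^s$. Bump constructions are also classical in this area [13]. There, a Gaussian observation is prescribed. Our lower bounds show that no interactive private protocol can obtain a more useful one at subexponential cost.

**Secure computation.** Theorem 6.2 is related to the lower bound for single-server private information retrieval [16] and to communication bounds for statistically secure computation [17]. In our setting, views may leak information, outputs are approximate, and every non-key node holds the relevant bump.

## 8 Conclusion

At low cost, noise cancellation raises the curator's error to the power given by the smoothness of the gradients, up to an averaging term. Going further takes exponential communication, even with a trusted server.

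The results have limits. The lower bounds also hold against coalitions, but the matching upper bounds protect against one node. Zex-DL needs a tree structure and several rounds per gradient step. The communication bound in Theorem 6.2 uses losses with long descriptions, which is unavoidable because generic secure computation handles losses given by small circuits. Matching bounds for coalitions and for pure gossip remain open.

## A Privacy proof

*Proof of Theorem 5.1.* We may assume $r\le r_0$. Fix an attacker $v$ and two inputs differing at $a\ne v$. Condition on all noises of Algorithm 1 except the noises $z_v$ in the attacker's copies. By Lemma 3.3, it suffices to prove privacy of $(y_v^0,\dots,y_v^T)$.

**Removing the truncation.** Consider an auxiliary process in which each $z_v$ is an untruncated Gaussian. If $\|y_v^t\|$ exceeds the constant that bounds it in the real algorithm, set $P_v=0$. The two processes are within total variation distance $(T+1)e^{-cd}$.

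In the auxiliary process, $P_v$ is bounded on every ball of constant radius and has weight $1/n$. Lemma 3.2(1) and induction therefore still bound the iterates by a constant, for $n\ge n_0$.

**Sensitivity.** The iterate $x^t$ is now a deterministic function of the losses and $y_v^0,\dots,y_v^{t-1}$. Fix these copies, and write $x^t$ and $\tilde x^t$ for the iterates on the two inputs.

In (2), the update of every node other than $a$ and $v$ is the same $q_1$-Lipschitz map in both executions. The terms of $a$ and $v$, and the rounding error, are at most $C/n$. Hence
$$\|x^{t+1}-\tilde x^{t+1}\|\le q_1\|x^t-\tilde x^t\|+C/n,$$
and so $\|x^t-\tilde x^t\|\le C/n$ for all $t$.

**Composition.** Because $x^t$ lies on the grid, $y_v^t$ is the rounding of a sample from $N(x^t,\rho_t^2I/d)$. By adaptive composition of Gaussian mechanisms [15], the Rényi divergence of every order $\alpha>1$ is at most $\alpha g$, where
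$$g\le\sum_{t=0}^T\frac{Cd}{n^2\rho_t^2}\le\frac{\varepsilon^2}{\Lambda}\left(Cr^2(T+1)+\frac C{C_1^2}\right)\le\frac{\varepsilon^2}{32\Lambda}.$$
The last inequality holds for $C_1$ large and $r_0$ small, since $T=O(\ln(1/r))$. In case (a), at least one of the two noises is unknown to $v$. The announcement then adds one term of the same kind.

Such a Rényi bound implies $(g+2\sqrt{g\ln(2/\delta)},\delta/2)$-privacy [15]. The first parameter is at most $3\varepsilon/4$.

In case (b), the announcement is a Laplace mechanism that costs at most $\varepsilon/4$. Its truncation removes probability $e^{-n\varepsilon/C}\le\delta^2$, because $n\varepsilon\ge\sqrt{d\Lambda}\ge\Lambda/\sqrt{c_0}$.

Restoring the truncations adds at most $1+e^\varepsilon$ times their total probability to the second parameter. This addition is below $\delta/2$. ∎

## B Proofs of the main properties

*Proof of Lemma 3.2.* Put $\zeta_j=z+\sqrt{j-1}\,z'$ and
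$$\psi(x,\zeta)=\sum_{i<k}\frac1{i!}\nabla^i\Phi_a(x+\zeta)[-\zeta,\dots,-\zeta].$$
Then $\Psi_a=\sum_j\lambda_j\psi(x,\zeta_j)$. The derivatives of $\Phi_a$ of orders $1,\dots,s$ have norm at most $1$.

Part 1 follows from Taylor's theorem and $\sum_j\lambda_j=1$.

For part 2, if $s=1$ then $\Psi_a=\Phi_a(x+z)$. If $s\ge2$, the $x$-derivative of the term $i=0$ is $\nabla\Phi_a(x)+O(\|\zeta\|)$, and that of every other term is $O(\|\zeta\|)$. Thus $\partial_x\Psi_a=\nabla\Phi_a(x)+O(\rho)$. The same derivative bounds give the Lipschitz property in $z$.

For part 3, expand $\nabla^i\Phi_a(x+\zeta)$ at $x$ to order $s-1-i$. This gives
$$\psi(x,\zeta)=\Phi_a(x)+\sum_{l=1}^{s-1}H_l(\zeta)+O(\|\zeta\|^s),$$
where $H_l$ is a homogeneous polynomial of degree $l$ with $\|H_l(\zeta)\|\le C\|\zeta\|^l$.

For untruncated Gaussians, $\zeta_j$ has the law of $\sqrt j\,z$, so $\mathbb EH_l(\zeta_j)=j^{l/2}\mathbb EH_l(z)$. This vanishes for odd $l$. For even $l$ we have $l/2<J$, and (1) cancels the term. The remainder has expectation at most $C\rho^s$. By Cauchy–Schwarz, truncation changes the expectation by at most $Ce^{-cd}$. ∎

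*Proof of Lemma 3.3.* Fix all unmasked values of the execution. In step 3, node $v$ receives three kinds of values:

- masks from the nodes it helps;
- partial sums from its children;
- the new share of its side, unless $v$ is a root.

The masks are independent and uniform. Each partial sum contains the child's own fresh mask, which appears in none of the preceding values. For $k=1$, the new share likewise contains the root's fresh mask. For $k\ge2$, it is freshly uniform by construction. These values are therefore independent and uniform, also given $v$'s own mask.

The message of step 1 equals $y_v^t$ minus $v$'s share. The view of a triangle node in the secure evaluation is simulated from its input and output by [14]. This proves the first claim.

Each node handles $O(d^k)$ numbers of $O(\ln n)$ bits. Evaluating and rounding the polynomial takes $O(d^k)$ arithmetic operations, hence $O(d^k\ln^2n)$ gates. No circuit is needed for $k=1$. ∎

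## C Convergence proofs

*Proof of Theorem 4.1.* The cost follows from Lemma 3.3 and $T=O(\ln n)$.

Let $E_t=(\mathbb E\|x^t-x^*\|^2)^{1/2}$. Given $x^t$, the terms $\Psi_a$ in (2) are independent. Each is within $C\rho_t^k$ of its mean, and that mean is within $C(\rho_t^s+n^{-2s})$ of $\Phi_a(x^t)$. Therefore
$$E_{t+1}\le qE_t+C\big(\rho_t^s+\rho_t^k/\sqrt n+n^{-2s}\big).$$
We have $E_0\le1/\mu$, $q^T\le r^s$ and $\sum_{i\ge0}(q\xi^s)^i<\infty$. Unrolling the recursion gives the stated rate.

Using only Lemma 3.2(1) gives $\|x^T-x^*\|\le Cr^k$ in every execution. A local model differs from $x^T$ by a bounded number of noises, each of norm at most $Cr$. ∎

*Proof of Theorem 4.2.* If $B\le C^d$, then $B^{1/d}\le C$, and Theorem 4.1 with $k=s$ suffices.

Otherwise, run Zex-DL and make announcement (a) of Theorem 5.1. The announced point $x^\circ$ is always within $Cr$ of $x^*$. If $r>r_0$, simply take $x^\circ=0$.

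For $\Delta\in[r/n,r]$, choose a $\Delta$-net of the ball of radius $C'r$ around $x^\circ$, where $C'$ is a large constant. It has at most $(Cr/\Delta)^d$ points. For every net point, the nodes share and sum their Taylor polynomials of $\Phi_a/n$ of degree $s-1$, as in step 3.

Starting at $x^\circ$, the triangle repeatedly applies the summed polynomial at the nearest net point, all inside one secure evaluation. Within the ball, each step differs from $\Phi$ by at most $\Delta^s+n^{-2s}\le2\Delta^s$. Since $\Phi$ contracts towards $x^*$ and $\Delta^s\le r$, the iterates stay in the ball. After $O(\ln n)$ steps, they are within $C\Delta^s$ of $x^*$.

The roots output fresh uniform shares of the result, and the global model is their sum. As in Lemma 3.3, this phase can be simulated from $x^\circ$ and the attacker's own loss.

The cost is the size of the net times a polynomial in $d$ and $\ln n$, which is at most $(Cr/\Delta)^d$. Take $\Delta=CrB^{-1/d}$. ∎

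## D Lower bound proofs

### D.1 Proof of Lemma 6.1

Changing one $X_i$ changes $\ell$ losses. By group privacy, $V$ is a $(\Lambda/4,\delta')$-private function of $(X_1,\dots,X_m)$ with $\delta'=\sqrt\delta$, since $\ell e^{\ell\varepsilon}\delta\le n\delta^{3/4}\le\delta'$.

We may assume that $V$ takes finitely many values. Indeed, finite unions of product sets approximate $\mathcal S$ under both measures, and each such union depends on a finite partition of the range of $V$.

**A gradient bound.** Let $W_v(\theta)=\Pr[V=v\mid\theta]/\Pr[V=v]$. For values $v$ of positive probability, this function is positive, smooth and Lipschitz. Differentiating the Gaussian density gives
$$\nabla\ln W_v(\theta)=\mathbb E\Big[\sum_iG_i\ \Big|\ V=v,\theta\Big].$$
Let $w=w(V,\theta)$ be a unit vector in this direction, and set $\tau=\sqrt{3\Lambda/2}$.

If $X_i$ is resampled given $\theta$ before the protocol runs, then $w$ becomes independent of the original $G_i$. Privacy therefore gives
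$$\Pr[\langle w,G_i\rangle>\tau]\le e^{\Lambda/4-\tau^2/2}+\delta'=2\delta'.$$
By Cauchy–Schwarz, $\mathbb E(\langle w,G_i\rangle-\tau)_+\le\sqrt{2\delta'D}$. Hence, for every event $F$ determined by $(\theta,V)$,
$$\mathbb E\big[\|\nabla\ln W_V(\theta)\|\,1_F\big]\le m\tau\Pr[F]+m\sqrt{2\delta'D}.\tag{3}$$

**Information about $\theta$.** Gaussian isoperimetry [23] states that a set of measure $p\le1/2$ has Gaussian perimeter at least $cp\sqrt{\ln(1/p)}$. By the co-area formula, a Lipschitz function $g\ge0$ with $\Pr[g(\theta)>0]\le e^{-t}$ and $t\ge1$ satisfies
$$\mathbb E\|\nabla g(\theta)\|\ge c\sqrt t\ \mathbb Eg(\theta).$$
Since $\mathbb EW_v(\theta)=1$, this applies to $g=(W_v-e^t)_+$.

Put $p(t)=\Pr[\ln W_V(\theta)>t]$. Average over $v$, and use (3) together with $g\ge(1-1/e)W_v$ on $\{W_v>e^{t+1}\}$. We obtain
$$c\sqrt t\ p(t+1)\le m\tau\,p(t)+m\sqrt{2\delta'D}.$$
For $t\ge t_0=Cm^2\tau^2$, this gives $p(t+1)\le\big(p(t)+\sqrt{2\delta'D}\big)/e$. Consequently,
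$$p(t_0+\lceil\Lambda\rceil)\le\delta+\sqrt{2\delta'D}.$$

**Information about the $X_i$.** Suppose two laws satisfy $P(F)\le e^{\Lambda/4}Q(F)+\delta'$ for all $F$. Taking $F=\{P>e^{\Lambda/4+1}Q\}$ shows that $P(F)\le2\delta'$.

Apply this to the laws of $V$ given $(\theta,X_1,\dots,X_i)$ and given $(\theta,X_1,\dots,X_{i-1})$. Summing the log-ratios over $i$ and adding $\ln W_V(\theta)$ gives
$$\ln\frac{\Pr[V\mid\theta,X]}{\Pr[V]}\le t_0+\lceil\Lambda\rceil+m(\Lambda/4+1)\le C\kappa^2d,$$
except with probability $\delta+\sqrt{2\delta'D}+2m\delta'\le C/n^2$. Choose $\kappa$ with $C\kappa^2\le\gamma$. A change of measure outside the exceptional event proves the lemma. ∎

### D.2 What a transcript reveals

Suppose the non-key losses are determined by independent variables $Y_a$, which are also independent of $X$. Let $S_a=S_a(R_a,\Pi_a)$ be the set of values of $Y_a$ for which node $a$, given its tape and the incoming messages in $\Pi_a$, produces the outgoing messages and output in $\Pi_a$. Write $\Pr(S_a)$ for the prior probability of this set.

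**Lemma D.1.** *Given $(R,X)$, the event that $\Pi$ takes a given value is either impossible or has the form $\bigcap_a\{Y_a\in S_a\}$. In particular, given $(R,X,\Pi)$, the $Y_a$ are independent and follow their priors conditioned on $S_a$. Moreover,*
$$\mathbb E\ln\frac1{\Pr(S_a)}\le B .$$

*Proof.* By induction on rounds, a transcript occurs exactly when every party is consistent with it. This is the rectangle property [25]. Consistency of the server and of the key nodes depends only on $(R,X)$, which proves the first two claims.

Now fix $R$, $X$ and all $Y_{a'}$ with $a'\ne a$. Then $\Pi_a$ is a function of $Y_a$ with at most $2^B$ values, and its level sets are the sets $S_a$. The conditional expectation of $\ln(1/\Pr(S_a))$ is its entropy, which is at most $B\ln2$. ∎

Below, $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The derivatives of $x\mapsto\chi(\|x\|^2)$ have norms bounded independently of $d$.

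### D.3 Proof of Theorem 6.2

Take $D=d$ and $\gamma=1$. Set
$$M=\lceil Be^{6d}\rceil,\qquad b=\frac{\sigma M^{-1/d}}{2e^{3/2}}\ge c\,rB^{-1/d}.$$
Multiplying the maximal Gaussian density by the volume of a ball shows that, for every point $p$,
$$\Pr[\|u'-p\|\le2b]\le(2\sqrt e\,b/\sigma)^d=e^{-d}/M.\tag{4}$$

**The losses.** Define
$$\varphi_p(x)=\eta\,b^s\,(x_1-p_1)\,\chi(\|x-p\|^2/b^2).$$
For a small constant $\eta\le1/2$, its derivatives of orders $1,\dots,s+1$ have norm at most $1/2$. It vanishes at distance $b$ or more from $p$. Within distance $b/2$, its gradient is $\eta b^se_1$.

Let $\omega$ be an independent uniform sign, and let $\nu$ be the law of $(u,\omega)$. Each non-key node holds a list $Y_a$ of $M$ pairs $(p_j,\omega_j)$. Call $j$ *isolated* if all other centers in the list are more than $2b$ from $p_j$. The node's loss is
$$f_a(x)=\tfrac12\|x\|^2-\sum_{j\text{ isolated}}\omega_j\varphi_{p_j}(x).$$
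The supports are disjoint, so Assumption 2.1 holds for every list.

We compare two experiments.

- Under $\mathbb P_0$, all pairs are drawn independently from $\nu$.
- Under $\mathbb P_1$, each non-key node then replaces an independently and uniformly chosen pair by $(u,\omega)$.

Under $\mathbb P_1$, (4) shows that all planted pairs are isolated except with probability $ne^{-d}$. Thus, except with negligible probability,
$$x^*=u+\frac{n'}n\,\omega\,\eta b^se_1.\tag{5}$$
Indeed, this point lies within $b/2$ of $u$, and $\nabla f$ vanishes there.

**Comparing the experiments.** In both experiments, the lists are independent given $(R,X,\omega)$. By Lemma D.1, on transcripts possible under $\mathbb P_0$, the likelihood ratio of $(R,X,\omega,\Pi)$ is $\prod_aQ_a(u,\omega)$, where
$$Q_a(y)=\frac1M\sum_{j=1}^M\frac{\Pr[Y_a\in S_a\mid Y_{a,j}=y]}{\Pr(S_a)}.$$
The $j$-th ratio is the $\nu$-density of $Y_{a,j}$ conditioned on $Y_a\in S_a$. Since the prior is a product, the Kullback–Leibler divergences of these $M$ marginals from $\nu$ sum to at most $\ln(1/\Pr(S_a))$. Pinsker's inequality, Jensen's inequality and Lemma D.1 give
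$$\mathbb E_0\int|Q_a-1|\,d\nu\le\sqrt{2B/M}\le\sqrt2\,e^{-3d}.$$

The function $Q_a$ depends only on $(R_a,\Pi_a)$. Apply Markov's inequality, and then Lemma 6.1 under $\mathbb P_0$ with $V=(R_a,\Pi_a,\omega)$:
$$\mathbb P_0\Big[Q_a(u,\omega)<1-\frac1{100n}\Big]\le150\,n\,e^{-2d}+\frac C{n^2}.$$
By a union bound, the likelihood ratio is at least $0.99$ with $\mathbb P_0$-probability at least $0.98$.

Let $F=\{\omega(\hat x_1-u_1)\le0\}$. Under $\mathbb P_0$, the sign $\omega$ is independent of $(\hat x,u)$, so $\mathbb P_0[F]\ge1/2$. Hence $\mathbb P_1[F]\ge0.99\cdot0.48$.

When both $F$ and (5) hold, $|\hat x_1-x_1^*|\ge\eta b^s/2$. This has probability above $1/3$ under $\mathbb P_1$, and therefore for some fixed input.

**The oracle version.** Now give every non-key node the loss $\frac12\|x\|^2$ under $\mathbb P_0$, and $\frac12\|x\|^2-\omega\varphi_u(x)$ under $\mathbb P_1$. Equation (5) still holds under $\mathbb P_1$.

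A node's $B$ query points are a function of its view. By (4) and Lemma 6.1, one of them is within $b$ of $u$ with $\mathbb P_0$-probability at most $B/M+C/n^2$. Unless this happens at some non-key node, the two executions coincide. The same event $F$ completes the proof. ∎

### D.4 Proof of Theorem 6.3

Let $N=\lfloor d/(k+1)\rfloor$ and $D=kN$. Write the first $(k+1)N$ coordinates of $x$ as $(y,w)$, where $y$ consists of $k$ blocks in $\mathbb R^N$ and $w\in\mathbb R^N$.

**The losses.** Each non-key node draws a $(k+1)$-linear form $A_a$ on $\mathbb R^N$ with independent standard Gaussian coefficients. A net argument gives $\mathbb E\|A_a\|\le C\sqrt N$, and $\|A_a\|$ is a $1$-Lipschitz function of the coefficients. Thus, for a constant $K$, both $\Pr[\|A_a\|>K\sqrt N]$ and $\mathbb E(\|A_a\|-K\sqrt N)_+$ are negligible. Set
$$f_a(x)=\tfrac12\|x\|^2-\frac\eta{\sqrt N}\,\chi(\|x\|^2)\,A_a(y,w),$$
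and omit the second term if $\|A_a\|>K\sqrt N$. Assumption 2.1 holds for a small constant $\eta$.

**The optimum.** Put $\bar A=\frac1n\sum_aA_a$, summing over non-key nodes, and
$$x^\circ=(u,w^\circ,0),\qquad w^\circ=\eta\,\bar A(u,\cdot)/\sqrt N .$$
Except with negligible probability, no term is omitted, no projection is active, $\|u\|\le2\sigma$, and $\|\bar A\|\le K\sqrt{N/n}$. Then $\|w^\circ\|\le C\sigma^k/\sqrt n$ and $\|x^\circ\|<1/2$.

At $x^\circ$, the gradient of $f$ vanishes outside the $y$-blocks. In those blocks, its norm is at most $Cn^{-1/2}\sigma^{k-1}\|w^\circ\|$. Strong convexity gives
$$\|x^*-x^\circ\|\le C\sigma^k/n.$$
Since $x^*$ is bounded and $x^\circ$ has bounded fourth moment, the exceptional event contributes negligibly to $\mathbb E\|x^*-x^\circ\|^2$. It therefore suffices to prove $\mathbb E\|\hat x-x^\circ\|^2\ge c\sigma^{2k}/n$.

**Posterior variance.** Let $\bar u=u/\sigma\sim N(0,I_D/D)$, and let $M_a$ be the mean of $A_a$ conditioned on $S_a$. Note that $M_a$ depends only on $(R_a,\Pi_a)$. The conditional independence in Lemma D.1 gives
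$$\mathbb E\|\hat x-x^\circ\|^2\ge\frac{\eta^2\sigma^{2k}}{Nn^2}\sum_a\Big(\mathbb E\|A_a(\bar u,\cdot)\|^2-\mathbb E\|M_a(\bar u,\cdot)\|^2\Big).\tag{6}$$
The first expectation in each term equals $Nk^{-k}$. We show that the second is at most half of this.

Conditioning on an event of probability $p$ moves the mean of a standard Gaussian by at most $\sqrt{2\ln(1/p)}$ in any direction. This follows from Jensen's inequality and the Gaussian moment generating function. By Lemma D.1, the Frobenius norm therefore satisfies
$$\mathbb E\|M_a\|_F^2\le2B.$$
Also $\|M_a\|\le\mathbb E[\|A_a\|\mid R_a,\Pi_a]$. By Markov's inequality, $\|M_a\|\le2K\sqrt N$ except with negligible probability.

Fix such an $M_a$. Compose $y\mapsto\|M_a(y,\cdot)\|$ with the projection onto the ball of radius $2$, and call the result $g$. This function is $C\sqrt N$-Lipschitz. For an independent copy $\bar u'$, its mean is at most $\|M_a\|_F/D^{k/2}$. With $\zeta^2=k^{-k}/8$, Gaussian concentration gives
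$$\Pr\big[g(\bar u')>\|M_a\|_F/D^{k/2}+\zeta\sqrt N\big]\le e^{-2\gamma d},$$
for a constant $\gamma>0$ that does not depend on $\kappa$.

Apply Lemma 6.1 with this $\gamma$. Since $\Pr[\|\bar u\|>2]$ is negligible,
$$\|M_a(\bar u,\cdot)\|\le\|M_a\|_F/D^{k/2}+\zeta\sqrt N$$
except with probability $C/n^2$.

By Jensen's inequality, $\mathbb E\|M_a(\bar u,\cdot)\|^4\le\mathbb E\|A_a(\bar u,\cdot)\|^4\le CN^2$. Cauchy–Schwarz on the exceptional event now yields
$$\mathbb E\|M_a(\bar u,\cdot)\|^2\le\frac{4B}{D^k}+2\zeta^2N+\frac{CN}n\le\frac{Nk^{-k}}2,$$
for $B\le cd^{k+1}$ and $n\ge n_0$. There are at least $n/2$ terms in (6), so its right side is at least $c\sigma^{2k}/n$. ∎

### D.5 Proofs of the corollaries

*Proof of Corollary 6.4.* For the upper bound, run Zex-DL with $k=s$ and make announcement (b) of Theorem 5.1. Theorem 6.2 gives the lower bound $cr^s$.

For the other lower bound, start with all losses equal to $\frac12\|x\|^2$, and change $\lfloor1/\varepsilon\rfloor$ of them to $\frac12\|x\|^2-x_1$. This moves $x_1^*$ by at least $1/(2n\varepsilon)$. By group privacy, the views of an unchanged node are $(1,en\delta)$-indistinguishable. On one of the two inputs, its error is therefore at least $1/(4n\varepsilon)$ with constant probability.

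The same lower bound applies to a curator. Changing one loss moves $x^*$ by at most $C/n$, so the Laplace mechanism matches it. ∎

*Proof of Corollary 6.5.* Use the construction of Appendix D.3 with $u/(4\sigma)$ in place of $u$ and $1/4$ in place of $\sigma$. Multiply each non-key loss by $4\sigma$, and give the key nodes the losses $2\sigma\|x\|^2-\langle g_i,x\rangle$. These losses are convex and satisfy the stated derivative bounds.

The function $f/(4\sigma)$ has the form analyzed in Appendix D.3. Its minimizer lies in the unit ball except with negligible probability. Since $B\le e^d$, the radius $b$ is now bounded below by a constant.

The same proof gives $\|\hat x-x^*\|\ge c$ with probability at least $1/3$. Finally, $f$ is $2\sigma$-strongly convex and $\sigma\asymp r$, so the expected excess loss is at least $cr$. ∎
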